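\documentclass[a4paper,10pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bF}{\overline{F}}
\newcommand{\fin}{\hfill\ensuremath{\triangleright}}

\begin{document}
\title{About the amount of independence needed\\ for Lorden's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalizations of Lorden's inequality to dependent renewal periods are used to bound convergence rates in queueing and reliability theory. We find how much independence such an inequality needs. Let the periods have a common law $F$ with finite variance, an absolutely continuous component and $F(s)=O(s)$ at zero, and let any $r$ of them be independent. For large $t$ and $3\le r\le t$, the largest mean backward (or forward) renewal time at time $t$ has the order of the expected maximum of $\sqrt{t/r}$ independent periods. For standard exponential periods it equals $\frac12\ln(t/r)+O(1)$, $2\le r\le t$. So, for unbounded periods, a Lorden-type bound requires $r$ to be proportional to $t$. The examples can be built inside the generalized renewal model of Kalimulina and Zverkina, if its independence assumption is read pairwise, as originally written.

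\noindent{\bf keywords:} Lorden's inequality, Quasi-renewal process, $r$-wise independence, Lower bounds, Ergodicity.
\end{abstract}

\section{Introduction}
For a renewal process with i.i.d.\ periods of finite variance, the mean backward renewal time $\E B_t$ and the mean forward renewal time $\E W_t$ are bounded uniformly in $t$. The explicit form of this fact, Lorden's inequality, is the starting point of a method for estimating convergence rates by coupling.

Zverkina \cite{Z} applies this method to dependent flows of events. Her main tool is a generalized Lorden's inequality from \cite{KZ19} for periods $\xi_j=\min\{\zeta_j,\eta_j\}$. Here the $\zeta_j$ are i.i.d., and the $\eta_j$ describe an external influence. The only independence written down for the $\eta_j$ is that $\zeta_i$ and $\eta_j$ are independent for all $i,j$. The later paper \cite{KZ25} requires the two whole sequences to be independent of each other. How far can the inequality be extended between these two hypotheses?

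We measure independence by an integer $r$: any $r$ of the $\eta_j$ are independent of each other and of the whole sequence $(\zeta_i)$. Then any $r$ of the periods are independent. Put
\begin{equation}\label{h}
h=h(t,r)=t\quad\text{if } r=1,\qquad\quad h=\sqrt{t/r}\quad\text{if } 2\le r\le t .
\end{equation}
Our aim is to show that, under the regularity Assumptions 1--3 of Section \ref{ass}, the worst $B_t$ and $W_t$ behave like the largest of $h$ independent periods. For $3\le r\le t$ and large $t$,
$$
\sup\E B_t\;\asymp\;\sup\E W_t\;\asymp\;\E\max\{\xi_1^*,\dots,\xi^*_{\lceil h\rceil}\},
$$
where the $\xi_j^*$ are independent copies of a period, and the constants do not depend on $r$ and $t$ (Theorem \ref{mom}). The lower bound holds also for $r=1,2$. The upper bound holds for all $r$-wise independent periods with the given law, whatever their structure.

For unbounded periods we also construct a single process in which the order of independence grows at any prescribed rate $o(n)$, and yet $B_t\to\infty$ almost surely along non-random times (Theorem \ref{one}). This process obeys no Lorden-type inequality and has no limit distribution.

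The idea of the examples is as follows. The early periods are made to depend on the later ones, so as to move a long later period onto the point $t$. We prove that a shift of order $h$ can be performed without changing any $r$-dimensional distribution.

\section{Preliminary considerations about limited independence}
\begin{definition}
Random variables are called $r$-wise independent if any $r$ of them (or fewer) are mutually independent. For $r=1$ this is no restriction. \fin
\end{definition}

\subsection{Some information about earlier results}
Limit theorems may fail under $r$-wise independence. Janson \cite{J} gave such examples for the central limit theorem. Benjamini, Kozma and Romik \cite{BKR} constructed, for any $r$ and $m$, a walk with $r$-wise independent steps that has no limit distribution modulo $m$.

The scale $\sqrt{n/r}$ is known for sums of $n$ random bits. Under $r$-wise independence their distribution function is determined up to $O(r^{-1/2})$, and not better; see \cite{BGP,DILV} and the references there. The closest result to ours is due to Boppana, H{\aa}stad, Lee and Viola \cite{BHLV}: the largest $r$ for which such a sum can be confined to a residue class modulo $m$ has the order $n/m^2$.

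Long renewal periods are not situated on a lattice. So we need an analogue of the construction of \cite{BHLV} for an arbitrary set with small gaps.

\subsection{Steering Lemma}
For $\ell>0$ the intervals $I=[k\ell,(k+1)\ell)$, $k\in\mathbf Z$, are called \emph{cells}. A Borel set is called a \emph{target} if it meets every cell in a set of positive Lebesgue measure.

\begin{lemma}\label{steer}
There is an absolute constant $c_0>0$ with the following property. Let either

{\rm(a)} $r\ge1$, $M\ge 3r+3$ and $\ell\le c_0\sqrt{M/r}$, or

{\rm(b)} $r=1$, $M$ is a positive multiple of $6$ and $\ell\le c_0M/6$.

\noindent Then for every target $D$ there are $r$-wise independent $U_1,\dots,U_M$, uniform on $[0,1]$, whose sum $\Sigma$ satisfies
$$
\PP\{\Sigma\in D\}=1,\qquad \alpha_I\le\PP\{\Sigma\in I\}\le\beta_I\quad\text{for all cells } I .
$$
The numbers $\alpha_I,\beta_I\ge0$ do not depend on $D$, they vanish if $I\cap[0,M]=\varnothing$, and $\sum_I\alpha_I\ge1/8$, $\sum_I\beta_I\le4$. If $\mathbf 1_D(s)$ is jointly measurable in $s$ and a parameter, then the law of $(U_j)$ is measurable in this parameter. \fin
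\end{lemma}

\begin{proof}
Consider case (a). In this proof $C$ denotes absolute constants. Put
$$
\nu(s)=\frac{\ell\,\mathbf 1_D(s)}{|D\cap I|}\ \ (s\in I),\qquad d=3r+3,\qquad b=\lfloor M/d\rfloor,\qquad \omega=\frac{10^4}{\sqrt b}.
$$
Since $b\ge M/(12r)$, we have $\ell/\sqrt b\le 4c_0$. Fix a real even Schwartz function $K$ whose Fourier transform $\widehat K$ equals $1$ on $[-1,1]$, and let $K_\omega(s)=\omega K(\omega s)$. The required density on $[0,1]^M$ will be obtained from $\nu(\Sigma)$ by two corrections.

\emph{Step 1: removing low frequencies.} We use an iteration familiar from irregular sampling (cf.\ \cite{G}). For a bounded Borel function $v$ on $\mathbf R$ put
$$
Tv(s)=\frac{\nu(s)}{\ell}\int_I v\quad(s\in I),\qquad H_v(s)=\int_0^s(Tv-v),\qquad Av=H_v*K_\omega' .
$$
The function $H_v$ vanishes at the ends of the cells, so $\|H_v\|_\infty\le2\ell\|v\|_\infty$. Hence, in the supremum norm, $\|A\|\le2\ell\omega\|K'\|_1\le1/3$ if $c_0$ is small. The function $v=\sum_{k\ge0}(-A)^k1$ satisfies $v=1-Av$ and $|v-1|\le1/2$. For this $v$ put $H=H_v$ and $g=Tv-1$. Then
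\begin{equation}\label{g}
\tfrac12\nu\le1+g\le\tfrac32\nu,\qquad g=H'-H*K'_\omega\ \text{ a.e.},\qquad\|H\|_\infty\le3\ell .
\end{equation}

\emph{Step 2: smoothing makes $g$ very small.} Let $f$ be the density of the sum of $b(r+3)$ independent variables uniform on $[-\frac12,\frac12]$. By (\ref{g}), $g*f=H*\psi$, where $\psi=f'-K_\omega*f'$. The function $\psi_0(s)=b\,\psi(s\sqrt b)$ has the norm $\|\psi_0\|_1=\sqrt b\,\|\psi\|_1$ and the Fourier transform
$$
\widehat\psi_0(y)=iy\,\bigl(1-\widehat K(10^{-4}y)\bigr)\chi(y)^{r+3},\qquad
\chi(y)=\left(\frac{\sin(y/(2\sqrt b))}{y/(2\sqrt b)}\right)^{b}.
$$
Here $\chi$ is the characteristic function of a centred law with variance $1/12$, so $|\chi'|\le1$. The elementary inequality $\sin^{-2}x\ge x^{-2}+1/3$ gives
$$
\chi(y)^2\le\bigl(1+y^2/(12b)\bigr)^{-b}\le12/y^2 .
$$
Thus $\widehat\psi_0(y)=0$ for $|y|\le10^4$, and for other $y$
$$
|\widehat\psi_0(y)|+|\widehat\psi_0'(y)|\le Cr|y|\,|\chi(y)|^{r+2}\le Cr\,2500^{-r}/|y| .
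$$
By the Cauchy--Schwarz inequality and Plancherel's theorem,
$$
\|\psi_0\|_1\le C\bigl(\|\widehat\psi_0\|_2+\|\widehat\psi_0'\|_2\bigr)\le Cr\,2500^{-r}\le C\,9^{-d},
$$
because $9^d=729^{r+1}$. Therefore, for small $c_0$,
\begin{equation}\label{small}
\|g*f\|_\infty\le C\ell\, b^{-1/2}\,9^{-d}\le\tfrac13\,9^{-d}.
\end{equation}

\emph{Step 3: making the marginals exact.} Split the coordinates of $[0,1]^M$ into $d$ groups of size at least $b$, and let $\Sigma$ be the sum of all coordinates. For $J\subset\{1,\dots,d\}$ let the operator $E_J$ integrate out all coordinates outside the groups from $J$. Consider the Hoeffding projection (see \cite{ES})
$$
\Pi=\sum_{|L|\le r}\ \sum_{J\subset L}(-1)^{|L\setminus J|}E_J .
$$
This sum has at most $3^d$ terms. From $E_JE_{J'}=E_{J\cap J'}$ and inclusion--exclusion, $E_J\Pi=E_J$ for $|J|\le r$. Hence $\Pi^2=\Pi$.

For bounded Borel $w$ on the cube put $Rw=\Pi\bigl(g(\Sigma)\,\Pi w\bigr)$. This is a sum of at most $9^d$ terms
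$$
\pm E_{J'}\bigl(g(\Sigma)E_Jw\bigr)=\pm E_{J'}\bigl(E_Jw\cdot E_{J\cup J'}g(\Sigma)\bigr),\qquad |J|,|J'|\le r .
$$
At least $r+3$ groups lie outside $J\cup J'$, so $E_{J\cup J'}g(\Sigma)$ is an average of values of $g*f$. By (\ref{small}), $\|R\|\le1/3$. The function $w=\sum_{k\ge0}(-R)^k1$ satisfies $w=1-Rw$, $|w-1|\le1/2$ and $\Pi w=w$. Put $p=w\cdot(1+g(\Sigma))$. Then
$$
\Pi p=w+Rw=1,\qquad\tfrac14\nu(\Sigma)\le p\le\tfrac94\nu(\Sigma).
$$
So $E_Jp=E_J\Pi p=1$ for $|J|\le r$. Any $r$ coordinates lie in at most $r$ groups. Thus $p$ is a probability density with uniform $r$-dimensional marginals, and $p=0$ when $\Sigma\notin D$.

\emph{Step 4: the weights.} Let $f_M$ be the density of $\Sigma$ under Lebesgue measure. We may take $\alpha_I=\frac14\ell\inf_If_M$ and $\beta_I=\frac94\ell\sup_If_M$. The density $f_M$ is unimodal and does not exceed $C/\sqrt M$. Hence its upper and lower sums over the cells differ by at most $2C\ell/\sqrt M\le1/2$, and both lie in $[\frac12,\frac32]$. This gives the bounds for $\sum\alpha_I$ and $\sum\beta_I$. Measurability is clear, since $p$ is obtained from $\mathbf 1_D$ by integrations, arithmetic operations and convergent series.

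In case (b), apply case (a) to six variables, the cell length $6\ell/M$ and the target $(6/M)D$. Then repeat each variable $M/6$ times.
\end{proof}

\subsection{Characteristic functions of sums}
For the upper bound we need an estimate of a known type (cf.\ \cite{GKM}). We give a short proof of the version used below.

\begin{lemma}\label{cf}
Let $\rho\ge2$, and let $\xi_1,\dots,\xi_n$ be $\rho$-wise independent with a common characteristic function $\phi$ and variance $\sigma^2$. If $n\sigma^2u^2\le\rho/40$, then
$$
\bigl|\E e^{iu(\xi_1+\dots+\xi_n)}-\phi(u)^n\bigr|\le C/\rho
$$
with an absolute constant $C$. \fin
\end{lemma}

\begin{proof}
We may suppose $\rho\ge4$. Write $\phi=\phi(u)$ and $y_j=e^{iu\xi_j}-\phi$. Then $\E y_j=0$, $|y_j|\le2$ and $\sum\E|y_j|^2=n(1-|\phi|^2)\le\rho/40$. The sums $\sum y_j$ and $\sum(|y_j|^2-\E|y_j|^2)$ consist of bounded, centred, $4$-wise independent terms with total variance at most $\rho$. So their fourth absolute moments are at most $C\rho^2$, and the event
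$$
\mathscr E=\Bigl\{\bigl|\textstyle\sum y_j\bigr|\le\rho/20,\ \ \sum|y_j|^2\le\rho/20\Bigr\}
$$
has $\PP(\mathscr E^c)\le C/\rho^2$.

Let $P(z)=\prod_j(\phi+zy_j)$, and let $P_0$ be the sum of its coefficients of degree at most $k=\lfloor\rho/2\rfloor$. By $\rho$-wise independence,
$$
\E P_0=\phi^n,\qquad\E|P_0|^2=\sum_{j\le \min\{k,n\}}\binom nj|\phi|^{2(n-j)}(1-|\phi|^2)^j\le1 .
$$
We have $|\phi+zy_j|^2\le\exp\bigl(2\,\mathrm{Re}(\bar\phi zy_j)+|zy_j|^2\bigr)$. Hence on $\mathscr E$, $|P(z)|\le e^{\rho/5}$ for $|z|=2$, and Cauchy's estimates give $|P(1)-P_0|\le2^{-k}e^{\rho/5}$. As $|P(1)|=1$,
$$
|\E P(1)-\phi^n|\le2^{-k}e^{\rho/5}+\PP(\mathscr E^c)+\PP(\mathscr E^c)^{1/2}\le C/\rho .
$$
It remains to note that $P(1)=e^{iu(\xi_1+\dots+\xi_n)}$.
\end{proof}

\section{Lorden's inequality and its generalizations}
For positive periods $\xi_1,\xi_2,\dots$ put $S_0=0$, $S_n=\xi_1+\dots+\xi_n$ and
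$$
N_t=\max\{n:S_n\le t\},\qquad B_t=t-S_{N_t},\qquad W_t=S_{N_t+1}-t .
$$
Lorden \cite{L} proved that for i.i.d.\ periods
\begin{equation}\label{lor}
\E W_t\le\E\xi_1^2/\E\xi_1\qquad\text{for all }t\ge0 .
\end{equation}
For higher moments see \cite{C}, and for independent periods with different laws see \cite{S}.

\subsection{Dependent periods}
In \cite[Theorem 2]{KZ19} and \cite[Theorem 2]{Z}, $\xi_j=\min\{\zeta_j,\eta_j\}$. The $\zeta_j$ are i.i.d.\ with intensity (hazard rate) $\varphi$, the law of $\eta_j$ has intensity $\mu_j$, $\varphi+\mu_j\le Q$, and $\zeta_i$ is independent of $\eta_j$ for all $i,j$. Under regularity conditions on $\varphi$ and $Q$, it is stated there that
\begin{equation}\label{gen}
\E B_t\le\E\zeta_1+\frac{\E\zeta_1^2}{2\,\E\xi_Q},
\end{equation}
where $\xi_Q$ has intensity $Q$. In \cite{KZ25} a Lorden-type bound for $W_t$ is proved under stronger hypotheses: the sequence $(\zeta_i)$ is independent of the whole family $(\eta_j)$, and the renewal measure satisfies a domination condition. We know of no earlier estimates of $B_t$ or $W_t$ under $r$-wise independence.

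\subsection{Notation and assumptions}\label{ass}
Let $\zeta$ and $\eta$ be independent variables with values in $(0,\infty]$. Let $F$ be the distribution function of $\xi=\min\{\zeta,\eta\}$, and let $\bF=1-F$, $a=\E\xi$, $\sigma^2=\mathrm{Var}\,\xi$. The following conditions are in force in the rest of the paper.

\medskip\noindent{\bf Assumptions}
\begin{enumerate}
\item $\E\xi^2<\infty$.
\item $F(s)=O(s)$ as $s\downarrow0$.
\item The measure $\PP\{\eta\in\mathrm ds,\ \eta<\zeta\}$ has a non-zero absolutely continuous component. \fin
\end{enumerate}

\begin{definition}
The class $\mathscr I_r$ consists of all $r$-wise independent sequences $(\xi_j)$ with the common law $F$.

The class $\mathscr A_r\subset\mathscr I_r$ consists of the sequences $\xi_j=\min\{\zeta_j,\eta_j\}$, where $\zeta_j$ and $\eta_j$ are distributed as $\zeta$ and $\eta$, and the family
\begin{equation}\label{fam}
\{\zeta_i:i\ge1\}\cup\{\eta_j:j\in J\}
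\end{equation}
is mutually independent whenever $|J|\le r$. \fin
\end{definition}

\begin{remark}
Assumptions 1 and 2 follow from those of \cite{Z}. Assumption 3 says that the external influence is present and is not purely singular; it may be arbitrarily weak. It implies that $F$ is non-lattice and $\sigma>0$. The choice $\zeta\equiv\infty$ is allowed. Then $\mathscr A_r=\mathscr I_r$, and Assumption 3 asks only that $F$ have an absolutely continuous component. \fin
\end{remark}

Below, $Z$ stands for either $B$ or $W$, $r$ is an integer with $1\le r\le t$, and $h\in[1,t]$ is given by (\ref{h}). A star refers to a process with i.i.d.\ periods of law $F$. Positive constants $c,C,h_0,t_0,\dots$, and the constants in $\asymp$ and $O(\cdot)$, depend only on the laws of $\zeta$ and $\eta$. The values of $c$ and $C$ may change from line to line.

\section{Quasi-renewal processes with $r$-wise independent periods}

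\subsection{The lower bound}
First we check that an ordinary renewal process offers a suitable target.

\begin{lemma}\label{long}
For all sufficiently large $L$ and all $v\ge x\ge0$,
$$
\PP\Bigl\{\sup_{v<s<v+L}Z^*_s>x\Bigr\}\ge(1-C/L)\bigl(1-e^{-cL\bF(x)}\bigr).\eqno\triangleright
$$
\end{lemma}

\begin{proof}
Put $y=v-x$ if $Z=B$, and $y=v$ if $Z=W$. The event occurs if a period longer than $x$ starts in $(y,y+L)$. By (\ref{lor}), the first renewal after $y$ occurs before $y+L/2$ with probability at least $1-C/L$. The following periods are i.i.d.\ and independent of this event.

Let $k=\lfloor L/(4a)\rfloor$ and $j\le k$. Conditioning a period on being at most $x$ makes it stochastically smaller. So the probability that the $j$-th of these periods is the first one longer than $x$, and that the preceding ones take time at most $L/2$, is at least $F(x)^{j-1}\bF(x)\PP\{S_k^*\le L/2\}$. Summing over $j$ and using Chebyshev's inequality, we get at least $(1-F(x)^k)(1-C/L)$.
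\end{proof}

\begin{theorem}\label{low}
Let $h\ge h_0$ and $\varepsilon>0$. There is a sequence in $\mathscr A_r$ such that for all $x\in[0,t/2]$
\begin{align}
\PP\{Z_t+\varepsilon>x\}&\ge c\min\{1,h\bF(x)\},\label{l1}\\
\PP\{Z_t+\varepsilon\le x\}&\le C\bigl(e^{-ch\bF(x)}+1/h\bigr).\label{l2}
\end{align}
The sequence depends on $t$, $r$, $\varepsilon$ and the choice of $Z$; the constants do not. \fin
\end{theorem}

\begin{proof}
We start with mutually independent $\zeta_j,\eta_j$ and then change their joint law. Note that $t\ge h_0$ is large.

\emph{Step 1: uniform components.} We use the standard splitting of a spread-out law (cf.\ \cite[Ch.~VII]{A}). By Assumption 3, there are $\theta<\infty$ with $\PP\{\zeta>\theta\}>0$ and a bounded function $g_0\ge0$ with positive integral, vanishing outside $(0,\theta]$, such that $\PP\{\eta\in\mathrm ds\}\ge g_0(s)\dd s$. The convolution $g_0*g_0$ is continuous, so it is at least some $\delta>0$ on an interval $[y_0,y_0+\Delta]$. The law of a pair $(\eta_{2i-1},\eta_{2i})$ then has a component with the density
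$$
\delta\,\frac{g_0(s)g_0(s')}{(g_0*g_0)(s+s')}\,\mathbf 1\{y_0\le s+s'\le y_0+\Delta\}.
$$
Under this component the sum of the pair is uniform.

Thus the $i$-th pair can be written as a fixed measurable function of $(U_i,V_i)$, where $U_i$ is uniform on $[0,1]$, the $V_i$ are i.i.d., and all $U_i,V_i,\zeta_j$ are independent. The auxiliary element $V_i$ includes a coin with success probability $\delta\Delta$. On success, $\eta_{2i-1},\eta_{2i}\le\theta$ and $\eta_{2i-1}+\eta_{2i}=y_0+\Delta U_i$.

Call the pair \emph{free} if its coin shows success and $\zeta_{2i-1},\zeta_{2i}>\theta$. The pairs are free independently with some probability $\varkappa>0$, and independently of $(U_i)$. For a free pair,
$$
\xi_{2i-1}+\xi_{2i}=y_0+\Delta U_i .
$$

\emph{Step 2: the steering variables.} Let $n=\lfloor t/(16a)\rfloor$. Let $M$ be the largest multiple of $6$ not exceeding $\min\{\varkappa n/2,\ t/(8\Delta)\}$, so that $M\asymp t$. If there are at least $M$ free pairs among the first $n$, \emph{select} the first $M$ of them. Otherwise select nothing. Let $\mathscr G$ be generated by all $\zeta_j$, all $V_i$, and the $U_i$ of the unselected pairs.

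When the selection is made, the selected $U_i$ are independent and uniform given $\mathscr G$. If $\Sigma$ is their sum, then $S_{2n}=Y+\Delta\Sigma$ with a $\mathscr G$-measurable $Y$. Let $G\in\mathscr G$ be the event that the selection is made and $Y\le t/4$. Since $Y\le S_{2n}$ and $\E S_{2n}\le t/8$, Chebyshev's inequality gives $\PP(G^c)\le C/t$.

The periods $\xi_{2n+1},\xi_{2n+2},\dots$ form an ordinary renewal process. The corresponding process $Z^*$ is $\mathscr G$-measurable and independent of $(G,Y)$. On $G$, for any values of the selected variables, $S_{2n}\le3t/8$ and
\begin{equation}\label{shift}
Z_t=Z^*_{t-Y-\Delta\Sigma}.
\end{equation}

\emph{Step 3: the target.} Put $\ell=c_1h$. Choose $c_1$ so small that $\Delta\ell\le t/8$ and $\ell$ satisfies the bound of Lemma \ref{steer}, in case (a) for $r\ge2$ and in case (b) for $r=1$. For $r\ge2$ we have $M\asymp h^2r$, so $M\ge3r+3$ if $h_0$ is large.

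On $G$, if a cell $I$ meets $[0,M]$, then $t-Y-\Delta s\ge t/2$ for $s\in I$. For such a cell, with interior $I^\circ$, put
$$
m_I=\sup_{s\in I^\circ}Z^*_{t-Y-\Delta s},\qquad D\cap I=\{s\in I^\circ:\ Z^*_{t-Y-\Delta s}>m_I-\varepsilon\}.
$$
Include all other cells in $D$. The paths of $Z^*$ are locally bounded and right-continuous. So $D$ is a target, and it depends measurably on $\mathscr G$.

Now, on $G$ and given $\mathscr G$, replace the selected $U_i$ by the variables which Lemma \ref{steer} provides for $D$. Change nothing outside $G$. The law on $\mathscr G$ stays the same. Any $r$ of the $\eta_j$ involve at most $r$ selected variables, whose conditional law given $\mathscr G$ also stays the same. Hence the law of each family (\ref{fam}) with $|J|\le r$ is preserved, and the new sequence belongs to $\mathscr A_r$.

\emph{Step 4: the estimates.} By (\ref{shift}), on $G\cap\{\Sigma\in I\}$ we have $Z_t+\varepsilon>m_I$ a.s. Apply Lemma \ref{long} with $L=\Delta\ell$, conditionally on $G$ and $Y$. For $x\le t/2$ and each cell meeting $[0,M]$ it gives
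$$
\PP\{m_I>x\mid G\}\ge\pi:=(1-C/h)\bigl(1-e^{-ch\bF(x)}\bigr).
$$
The numbers $\alpha_I,\beta_I$ are non-random. Therefore
\begin{align*}
\PP\{Z_t+\varepsilon>x\}&\ge\sum_I\alpha_I\,\PP(G\cap\{m_I>x\})\ge\PP(G)\,\pi/8,\\
\PP\{Z_t+\varepsilon\le x\}&\le\PP(G^c)+\sum_I\beta_I\,\PP(G\cap\{m_I\le x\})\le C/t+4(1-\pi).
\end{align*}
These bounds imply (\ref{l1}) and (\ref{l2}).
\end{proof}

\subsection{The upper bound}
For $r\ge3$ and an interval $J$, let $p_n(J)$ be the supremum of $\PP\{S_n\in J\}$ over all $(r-1)$-wise independent $\xi_1,\dots,\xi_n$ with the law $F$. The next estimate replaces the usual bound for a renewal measure. Note that the joint law may be different for each $n$.

\begin{lemma}\label{ren}
If $3\le r\le t$, then $\sum_{n\ge0}p_n(J)\le C(h+|J|)$ for every interval $J\subset[0,t]$. \fin
\end{lemma}

\begin{proof}
Put $\rho=r-1$, $n_0=\lceil4t/a\rceil$ and $L=\sigma\sqrt{160\,n_0/\rho}\asymp h$.

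\emph{The terms $n\le n_0$.} By covering $J$, it suffices to obtain the bound $Ch$ for an interval $J'=[s-L,s+L]$. Its indicator does not exceed
$$
\Psi(y)=2\left(\frac{\sin((y-s)/L)}{(y-s)/L}\right)^2=2\int e^{iu(y-s)}\tau(\mathrm du),
$$
where $\tau$ is the triangular probability law on $[-2/L,2/L]$. For these $u$ and $n\le n_0$, Lemma \ref{cf} applies. Hence
$$
p_n(J')\le\E\Psi(S_n^*)+C/r .
$$
The ordinary renewal measure of any interval of length $L$ is at most $C(1+L)$. As $\Psi$ decays quadratically, $\sum_n\E\Psi(S_n^*)\le Ch$.

We use this estimate for the $n$ with $|na-s|\le w$, where $w=\sqrt{tr}+2L\asymp rh$. There are at most $Crh$ of them, so they contribute at most $Ch$. For the other $n\le n_0$, Chebyshev's inequality gives $p_n(J')\le4n_0\sigma^2/(na-s)^2$. They contribute at most $Ct/w\le Ch$.

\emph{The terms $n>n_0$.} Here $t\le na/4$, and we bound $p_n([0,t])$. If $r\ge5$, truncate the periods at a fixed level at which their mean is at least $a/2$. The fourth moment of the centred truncated sum gives $p_n([0,t])\le C/n^2$.

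If $r=3$ or $4$, Chebyshev's inequality gives $p_n([0,t])\le C/n$. Also, $S_n\le t$ implies that at least $n/2$ of the periods are at most $2t/n$. Markov's inequality for the number of pairs of such periods gives $p_n([0,t])\le CF(2t/n)^2\le Ct^2/n^2$ for $n\ge4$. Use the first bound for $n\le t^2$ and the second for $n>t^2$. The sum is at most $C\ln t\le Ch$.
\end{proof}

\begin{theorem}\label{up}
For every sequence in $\mathscr I_r$, $r\le t$, and all $x\ge0$,
\begin{align}
\PP\{Z_t>x\}&\le C\Bigl(h\bF(x)+\int_x^\infty\bF(y)\dd y\Bigr)&&\text{if }r\ge3,\label{u1}\\
\PP\{Z_t>x\}&\le C\sqrt{h\bF(x)}&&\text{if }r=1,2.\label{u2}
\end{align}
\fin
\end{theorem}

\begin{proof}
Counting the periods not exceeding $2t/n$, as above, we get for any $r\ge1$
\begin{equation}\label{cnt}
\PP\{N_t\ge n\}=\PP\{S_n\le t\}\le2F(2t/n)\le Ct/n .
\end{equation}
In particular, $N_t<\infty$ a.s.

Let $r\ge3$. Put $J_y=(t-y,t-x)\cap[0,t]$ if $Z=B$, and $J_y=(t+x-y,t]\cap[0,t]$ if $Z=W$. The event $\{N_t=n,\,Z_t>x\}$ implies $\xi_{n+1}>x$ and $S_n\in J_{\xi_{n+1}}$. Given $\xi_{n+1}=y$, for $F$-almost all $y$, the first $n$ periods are $(r-1)$-wise independent with the law $F$. By Lemma \ref{ren},
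$$
\PP\{Z_t>x\}\le\int_{(x,\infty)}\sum_{n\ge0}\PP\{S_n\in J_y\mid\xi_{n+1}=y\}\dd F(y)\le C\int_{(x,\infty)}(h+y-x)\dd F(y).
$$
This is (\ref{u1}).

Let $r\le2$. Then $\PP\{|N_t-t/a|>w\}\le Ch/w$ for $w\ge h$. For $r=1$ this follows from (\ref{cnt}). For $r=2$ Chebyshev's inequality gives the bound $C(t+w)/w^2\le Ch/w$. Since $Z_t\le\xi_{N_t+1}$,
$$
\PP\{Z_t>x\}\le(2w+1)\bF(x)+Ch/w .
$$
If $0<h\bF(x)\le1$, take $w=\sqrt{h/\bF(x)}$. In the other cases (\ref{u2}) is trivial.
\end{proof}

\subsection{About the exact order of the moments}
\begin{theorem}\label{mom}
Let $t\ge t_0$. The following statements hold both for suprema over $\mathscr A_r$ and for suprema over $\mathscr I_r$.

{\rm1.} Let $q\ge1$ and $\E\xi^{q+1}<\infty$. For $3\le r\le t$,
$$
\sup\E Z_t^q\asymp\E\max\{\xi_1^*,\dots,\xi^*_{\lceil h\rceil}\}^q ,
$$
where $t_0$ and the constants depend also on $q$. The lower bound holds for $r=1,2$ as well.

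{\rm2.} If $\bF(x)\asymp e^{-\lambda x}$, then $\sup\E Z_t=\lambda^{-1}\ln h+O(1)$ for $1\le r\le t$.

{\rm3.} If $\bF(x)\asymp(1+x)^{-\alpha}$ with $\alpha>2$, then $\sup\E Z_t\asymp h^{1/\alpha}$ for $1\le r\le t$.

{\rm4.} If $\bF(x)>0$ for all $x$ and $r=r(t)\le t$, then $\sup\E Z_t$ stays bounded as $t\to\infty$ if and only if $\liminf r(t)/t>0$. \fin
\end{theorem}

\begin{proof}
1. Up to absolute constants, the moment of the maximum equals
$$
m(h)=\int_0^\infty qx^{q-1}\min\{1,h\bF(x)\}\dd x\ \ge\ \E\xi^q .
$$
Integrating (\ref{u1}), we get $\E Z_t^q\le Cm(h)+C\,\E\xi^{q+1}\le Cm(h)$.

For the lower bound let $r\ge1$. If $h\ge h_0$, integrate (\ref{l1}) over $[0,t/2]$. Since $h\le t$, the omitted part of $m(h)$ is at most $2q\int_{t/2}^\infty x^q\bF(x)\dd x$, which is less than $m(h)/2$ for $t\ge t_0$. So $\sup\E(Z_t+\varepsilon)^q\ge cm(h)$ for every $\varepsilon>0$, and Minkowski's inequality allows us to let $\varepsilon\to0$. If $h<h_0$, then $m(h)\le h_0\E\xi^q$. Here the independent sequence suffices, because $\E Z_t^*\to\E\xi^2/(2a)>0$ by the key renewal theorem.

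2. Put $x_0=\lambda^{-1}\ln h$. In both cases of Theorem \ref{up}, $\PP\{Z_t>x\}\le Ce^{-\lambda(x-x_0)/2}$ for $x\ge x_0$. Hence $\E Z_t\le x_0+C$. The lower bound is trivial for $h<h_0$. Otherwise $x_0\le t/2$ for $t\ge t_0$, and (\ref{l2}) with $\varepsilon=1$ gives
$$
\E Z_t+1\ge x_0-C\int_0^{x_0}\Bigl(\exp\bigl(-ce^{\lambda(x_0-x)}\bigr)+\frac1h\Bigr)\dd x\ge x_0-C .
$$

3. For $q=1$ we have $m(h)\asymp h^{1/\alpha}$. Only the upper bound for $r\le2$ remains. By (\ref{u2}),
$$
\E Z_t\le\int_0^\infty\min\{1,Ch^{1/2}x^{-\alpha/2}\}\dd x\le Ch^{1/\alpha}.
$$

4. For $q=1$ the function $m(h)$ is finite and non-decreasing, and it tends to infinity by monotone convergence. Also, $h(t,r(t))$ stays bounded exactly when $\liminf r(t)/t>0$. It remains to apply statement 1.
\end{proof}

\subsection{Loss of ergodicity}
The sequence in Theorem \ref{low} depends on $t$. Now we join such examples into one process.

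\begin{theorem}\label{one}
Let $\bF(x)>0$ for all $x$, and let $r(n)\ge2$ be integers with $r(n)=o(n)$. There are variables $\zeta_j,\eta_j$, distributed as $\zeta,\eta$, and non-random times $t_i\to\infty$ such that:

{\rm1.} the family (\ref{fam}) is mutually independent for every finite or infinite set $J$ with $|J\cap[1,n]|\le r(n)$ for all $n$;

{\rm2.} for the periods $\xi_j=\min\{\zeta_j,\eta_j\}$, $B_{t_i}\to\infty$ almost surely.

\noindent In particular, $\sup_t\E B_t=\infty$, and $B_t$ has no limit distribution. \fin
\end{theorem}

\begin{proof}
We build the sequence $(\zeta_j,\eta_j)$ from independent finite blocks. Suppose that the first $i-1$ blocks contain $k$ terms and have the total duration $T$. Choose $x\ge i+1$ with $\PP\{T>x-i-1\}\le2^{-i}$.

For large $t$ put $n=\lceil2t/a\rceil$ and $r=r(k+n)$. Then $h=\sqrt{t/r}\to\infty$ as $t\to\infty$. Take the sequence of Theorem \ref{low} with $Z=B$ and $\varepsilon=1$, and mark its characteristics by primes. By (\ref{l2}) and Chebyshev's inequality, we can fix $t=t_i\ge2x$ so large that
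$$
\PP\{B'_t\le x-1\}+\PP\{S'_n\le t\}\le2^{-i}.
$$
Let the $i$-th block consist of the first $n$ terms of this sequence, taken independently of the earlier blocks. Outside an event of probability at most $2^{1-i}$, the time $t_i$ falls into this block, and
$$
B_{t_i}=B'_{t_i-T}\ge B'_{t_i}-T>i .
$$
The Borel--Cantelli lemma gives statement 2. A set $J$ from statement 1 has at most $r(k+n)$ elements in the $i$-th block. As the blocks are independent, statement 1 follows.
\end{proof}

\begin{remark}
Time averages do not reveal this effect. The strong law of large numbers holds under pairwise independence \cite{E}. Applied to $\xi_j$ and $\xi_j^2$, it gives $t^{-1}\int_0^tB_s\dd s\to\E\xi^2/(2a)$ a.s., just as for independent periods. \fin
\end{remark}

\section{Application to an element with two causes of failure}
Consider an element which is replaced at once after each failure. The $j$-th copy fails from an internal cause at the age $\zeta_j$, or from an external cause at the age $\eta_j$, whichever comes first. Let the intensities of their laws be $\varphi\equiv1$ and $\mu\equiv\gamma$, where $\gamma>0$ is fixed and arbitrarily small.

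With $Q\equiv1+\gamma$, every sequence in $\mathscr A_r$ satisfies Assumptions 1--5 of \cite{Z} as they are written. The bound (\ref{gen}) for the mean age of the working copy would be $2+\gamma$. But by Theorem \ref{mom},
$$
\sup_{\mathscr A_1}\E B_t=\frac{\ln t}{1+\gamma}+O(1),\qquad
\sup_{\mathscr A_r}\E B_t=\frac{\ln(t/r)}{2(1+\gamma)}+O(1)\quad(2\le r\le t).
$$
So (\ref{gen}) is false under the pairwise reading of its independence hypothesis. It cannot be repaired by enlarging the constant, even if $r$-wise independence of any fixed order is added.

Polynomial convergence rates are usually studied for intensities such as $\varphi(s)=\alpha/(1+s)$, $\alpha>2$, and $\mu(s)=\gamma/(1+s)$. For them the worst mean age grows polynomially: it has the order $(t/r)^{1/(2\alpha+2\gamma)}$ for $2\le r\le t$ and large $t$.

\begin{remark}
In our examples many $\eta_j$ taken together carry information about later $\zeta_i$. This is excluded in \cite{KZ25}. It is also excluded in the multi-dimensional Markov model of \cite[Section 4]{Z}, where the intensities are conditional on the past. We do not contradict the results for those models. Theorem \ref{one} shows that independence of the two whole sequences cannot be replaced by independence of the families (\ref{fam}) with a prescribed sublinear bound on the growth of $J$. \fin
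\end{remark}

\section{Conclusion}
Under Assumptions 1--3, $r$-wise independence with $3\le r\le t$ controls the backward and forward renewal times exactly at the level of the largest of $\sqrt{t/r}$ independent periods. For unbounded periods, a Lorden-type bound at time $t$ holds precisely when $r$ is at least a fixed fraction of $t$. For $r=1,2$ we have found the order of the mean for exponential and power tails. For general $F$, our lower and upper bounds in these two cases need not coincide.

\end{document}
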